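# Solving split variational inequality problems with an optimal number of operator products for every singular value profile

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many products with the linear operator $A$ and its adjoint are needed to solve a solvable split variational inequality problem with monotone Lipschitz operators in Hilbert spaces. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $R$ bound the distance from the starting point to the solution set. Up to absolute multiplicative and additive constants, the worst-case number of products needed for residual $\varepsilon$ is
$$\Phi_A(R/\varepsilon)=\min_{k\ge0}\{k+\sigma_{k+1}R/\varepsilon\}.$$
The upper bound is attained by a deterministic Mann-type method, given $R$, $\varepsilon$, and arbitrary upper bounds on $\|A\|$ and the Lipschitz constant. The lower bound holds for randomized methods and for every bounded $A$, the worst case being taken over problems whose operator is $AW$ with $W$ orthogonal. Without knowing any problem constant, the method uses $O(\Phi_A(1/\varepsilon)+\log(1/\varepsilon))$ products and $O(\varepsilon^{-2}\log(1/\varepsilon))$ projections and nonlinear evaluations, with problem-dependent constants. It converges strongly to the nearest solution, even when the monotone operators are only uniformly continuous on bounded sets. Its storage grows with the number of products.

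**Keywords:** split variational inequality; self-adaptive step size; strong convergence; singular values; oracle complexity

**Mathematics Subject Classification:** 65K15, 47J25, 65J15, 90C60

## 1. Introduction

Split problems couple conditions in two spaces through a linear operator. In imaging and learning this operator represents a forward model or a data set, and applying it can be the most expensive part of an algorithm. This paper finds the number of such applications that is necessary and sufficient.

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. For $f:H_1\to H_1$ and $g:H_2\to H_2$, the split variational inequality problem (SVIP) asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C,\tag{1.1}$$
whose image $Ax^*$ lies in $Q$ and satisfies
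$$\langle g(Ax^*),y-Ax^*\rangle\ge0\quad\text{for all }y\in Q.\tag{1.2}$$
We write $\Gamma$ for the solution set. One evaluation of $A$ or $A^*$ at a vector is called a *product*.

For $f=g=0$, Byrne [1] introduced the CQ iteration
$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big),$$
and López et al. [2] found a choice of $\tau_n$ that does not involve $\|A\|$. Censor, Gibali and Reich [3] formulated the SVIP and replaced the two projections by $G=P_C(I-\lambda f)$ and $T=P_Q(I-\lambda g)$.

Extending a scheme of Cholamjiak, Shehu and Yao [4], Madu, Iyiola and Wade [5] studied
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_n\omega_n,\\ x_{n+1}=G\big(y_n-\tau_nA^*(I-T)Ay_n\big),\\ \omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n,\end{cases}\tag{1.3}$$
with self-adaptive $\tau_n$. Their main theorem [5, Theorem 3.2] asserts weak convergence, without a rate. It assumes that $f,g$ are $\alpha$-inverse strongly monotone, that $\lambda\le2\alpha$, and that $\langle f(x),Gx-x^*\rangle\ge0$ for all $x$ and all solutions $x^*$ of (1.1). Strong convergence without inverse strong monotonicity is known from Izuchukwu et al. [6], and for a class of pseudomonotone operators from Owolabi et al. [7].

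Fejér-type estimates such as the one behind (1.3) make the residuals square summable, which corresponds to order $\varepsilon^{-2}$ products. The sliding method of Lan and Ouyang [8], applied with the penalty $\frac12\|Ax-y\|^2$, reaches a gap of $\varepsilon^2$ with order $\varepsilon^{-1}$ products. These bounds see $A$ only through its norm.

For unconstrained linear equations, conjugate gradients do better, because each outlying singular value costs only one iteration [9]. For matrix games and related bilinear problems, Karmarkar, O'Carroll and Sidford [10] save products by taking long steps and learning a low-rank part of the matrix whenever a step fails. This is the earlier work closest to ours. It bounds the number of failures through a Frobenius- or Schatten-type norm. Such a norm is at least $\|A\|$, and it is infinite for noncompact operators. Lower bounds for linear equations were proved by Nemirovsky [11] for deterministic methods and by Braverman et al. [12] for randomized ones.

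**Question:** For a given sequence of singular values, how many products does the SVIP require? Can a strongly convergent, self-adaptive method achieve this number without inverse strong monotonicity?

For solvable problems with monotone $f$ and $g$, we obtain the following answers.

- If $f,g$ are uniformly continuous on bounded sets, our method converges strongly to $P_\Gamma x_0$. It needs no problem constant and none of the three assumptions of [5] listed above (Theorem 3.6).
- If $f,g$ are Lipschitz, it reaches residual $\varepsilon$ with $O(\Phi_A(1/\varepsilon)+\log(1/\varepsilon))$ products. With tuned parameters, $384\,\Phi_A(R/\varepsilon)+5$ products suffice (Corollary 3.8).
- For every $A$, any randomized method needs at least $\frac1{12}\Phi_A(R/\varepsilon)-3$ products in the worst case over problems with the same singular values (Theorem 4.1).

In particular, the number of products is $o(1/\varepsilon)$ for every compact $A$. It is $O(\varepsilon^{-1/(1+r)})$ when $\sigma_k=O(k^{-r})$ with $r>0$, and $O(\log(1/\varepsilon))$ under geometric decay.

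Section 2 collects definitions and lemmas. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound, Section 5 applies the result to extreme learning machines, and Section 6 concludes.

## 2. Preliminaries

For a nonempty closed convex set $K$ in a real Hilbert space $H$, we write $P_K$ for the metric projection and $N_K$ for the normal cone. Products of Hilbert spaces carry the usual Hilbert norm.

### 2.1. Important definitions

**Definition 2.1.** An operator $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *$\mu$-strongly monotone*, with $\mu>0$, if the left side is at least $\mu\|x-y\|^2$.

**Definition 2.2.** The *singular values* of a bounded operator $A$ are
$$\sigma_k=\sup_{E\subseteq H_1,\ \dim E=k}\ \min_{u\in E,\ \|u\|=1}\|Au\|,\qquad k\ge1,$$
with $\sigma_k=0$ if $k>\dim H_1$. For $\Lambda>0$, put
$$\Phi_A(\Lambda)=\min_{k=0,1,2,\dots}\{k+\Lambda\sigma_{k+1}\}.$$

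For compact $A$ these are the usual singular values. The function $\Phi_A$ is nondecreasing, and $\Phi_A(c\Lambda)\le c\,\Phi_A(\Lambda)$ for $c\ge1$.

**Definition 2.3.** A pair $(x,y)\in C\times Q$ is an *$\varepsilon$-solution* if
$$\mathcal E(x,y):=\max\big\{\|Ax-y\|,\ \|x-P_C(x-f(x))\|,\ \|y-P_Q(y-g(y))\|\big\}\le\varepsilon.$$

We have $\mathcal E(x,y)=0$ exactly when $x\in\Gamma$ and $y=Ax$. If $g$ is $L$-Lipschitz, an $\varepsilon$-solution also satisfies $\|Ax-P_Q(Ax-g(Ax))\|\le(3+L)\varepsilon$.

### 2.2. Useful lemmas

We use two classical facts about a continuous monotone $F$ [13]. A point $x\in K$ solves the variational inequality of $F$ on $K$ if and only if $\langle Fu,x-u\rangle\le0$ for all $u\in K$ (Minty's lemma). If $F$ is strongly monotone, there is exactly one solution.

We also use the following identity, valid whenever $z^+=z-\tau w$:
$$\|z^+-\zeta\|^2=\|z-\zeta\|^2-2\tau\langle w,\tilde z-\zeta\rangle+\|\tilde z-z^+\|^2-\|\tilde z-z\|^2.\tag{2.1}$$

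**Lemma 2.4** ([14]). *Let $\Upsilon_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\Upsilon_{n+1}\le(1-\beta_n)\Upsilon_n+\beta_nb_n$. Suppose that $\limsup b_{n_i}\le0$ along every subsequence with $\liminf(\Upsilon_{n_i+1}-\Upsilon_{n_i})\ge0$. Then $\Upsilon_n\to0$.*

**Lemma 2.5** (cf. [15]). *Let $\xi,d\in H$ and $e_\lambda=\xi-P_K(\xi-\lambda d)$. If $0<\lambda\le\lambda'$, then $\|e_\lambda\|\le\|e_{\lambda'}\|\le(\lambda'/\lambda)\|e_\lambda\|$.*

*Proof.* Since $e_\lambda/\lambda-d\in N_K(\xi-e_\lambda)$, monotonicity of $N_K$ gives $\langle e_\lambda/\lambda-e_{\lambda'}/\lambda',e_\lambda-e_{\lambda'}\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|e_\lambda\|-\|e_{\lambda'}\|)(\|e_\lambda\|/\lambda-\|e_{\lambda'}\|/\lambda')\le0$. □

Subproblems will be solved by Tseng's method [16]. Given $\Psi:H\to H$, $\xi_0\in H$ and $\lambda_{-1}=1$, let $\lambda_i$ be the first of $\lambda_{i-1},\lambda_{i-1}/2,\dots$ for which $\eta_i=P_K(\xi_i-\lambda_i\Psi\xi_i)$ satisfies
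$$2\lambda_i\|\Psi\xi_i-\Psi\eta_i\|\le\|\xi_i-\eta_i\|.$$
Then set
$$r_i=\frac{\xi_i-\eta_i}{\lambda_i}-\Psi\xi_i+\Psi\eta_i\in\Psi\eta_i+N_K(\eta_i),\qquad \xi_{i+1}=\xi_i-\lambda_ir_i.\tag{2.2}$$

**Lemma 2.6.** *Let $\Psi$ be $\mu$-strongly monotone and uniformly continuous on bounded sets, and let $\xi^\sharp$ solve its variational inequality on $K$. Then (2.2) is well defined and $\liminf\|r_i\|=0$. If $\Psi$ is also $\ell$-Lipschitz with $\mu\le1\le\ell$, then there are at most $\log_2(4\ell)$ halvings in total, and*
$$\|r_i\|\le8\ell\,e^{-\mu i/(8\ell)}\|\xi_0-\xi^\sharp\|.$$

*Proof.* Write $\eta(\lambda)=P_K(\xi_i-\lambda\Psi\xi_i)$. Suppose the test fails along a sequence $\lambda\to0$. Since $\eta(\lambda)\to P_K\xi_i$, the failed tests force $\eta(\lambda)\to\xi_i$. Lemma 2.5 then gives
$$\|\xi_i-\eta(1)\|\le2\|\Psi\xi_i-\Psi\eta(\lambda)\|\to0.$$
So $\xi_i$ is the solution and the test holds, a contradiction.

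By (2.1),
$$\|\xi_{i+1}-\xi^\sharp\|^2\le\|\xi_i-\xi^\sharp\|^2-\tfrac34\|\xi_i-\eta_i\|^2-2\lambda_i\mu\|\eta_i-\xi^\sharp\|^2.\tag{2.3}$$
Thus $\{\xi_i\}$ is bounded and $\xi_i-\eta_i\to0$. Also $\|r_i\|\le\frac32\|\xi_i-\eta_i\|/\lambda_i$, so $r_i\to0$ if $\lambda_i$ is eventually constant. Otherwise, consider the indices at which a halving occurs. There Lemma 2.5 and the failed test give $\xi_i-\eta(2\lambda_i)\to0$ and $\|r_i\|\le6\|\Psi\xi_i-\Psi\eta(2\lambda_i)\|\to0$.

In the Lipschitz case $\lambda_i\ge1/(4\ell)$, so the right side of (2.3) is at most $(1-\mu/(4\ell))\|\xi_i-\xi^\sharp\|^2$. Finally, $\|r_i\|\le4\ell\|\xi_i-\xi_{i+1}\|\le8\ell\|\xi_i-\xi^\sharp\|$. □

## 3. Main results: proposed algorithm and convergence analysis

### 3.1. Proposed algorithm

The following conditions are in force throughout this section.

**Assumption A:**

(A1) $f$ and $g$ are monotone and uniformly continuous on bounded sets.

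(A2) $\Gamma\ne\emptyset$.

By Minty's lemma, $\Gamma$ is closed and convex. Inverse strongly monotone operators are monotone and Lipschitz, so all results below apply to the problems treated in [5].

The algorithm keeps finite-dimensional subspaces $U\subseteq H_1$ and $V\subseteq H_2$ on which $A$ and $A^*$, respectively, are known. To *add* a vector to $U$ means to enlarge $U$ by that vector and store its image under $A$. The same applies to $V$ and $A^*$. Put
$$M=AP_U+P_VAP_{U^\perp},\qquad B=A-M=P_{V^\perp}AP_{U^\perp}.\tag{3.1}$$
Since $P_VA=(A^*P_V)^*$, both $M$ and $M^*$ can be applied using stored vectors only. Moreover, $\|B\|\le\|A\|$ and $\|M\|\le2\|A\|$.

---

**Algorithm 3.1** Self-adaptive Mann-type method with a stored model of $A$

**1:** Choose $x_0\in H_1$, $\tau_0>0$, $\delta>0$ and $\kappa\ge1$. Define
$$\Lambda_n=2^n\tau_0,\qquad t_n=\kappa\Lambda_n,\qquad\beta_n=\frac1{n+2},\qquad\delta_j=\frac{\delta}{2j}.$$
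Set $z_0=(x_0,0)\in H_1\times H_2$, $U=\operatorname{span}\{x_0\}$, $V=\{0\}$, $\tau=\tau_0$ and $n=j=0$.

**2:** Begin stage $n$ by setting $z=(x,v)$ equal to
$$\hat z_n=(1-\beta_n)z_n+\beta_nz_0.$$

**3:** Begin a trial with step size $\tau$, and increase $j$ by one. Using the current $M$, find by the procedure of Lemma 3.2
$$p\in C,\quad q\in Q,\quad a\in t_nf(p)+N_C(p),\quad s\in t_ng(q)+N_Q(q)$$
such that
$$\big\|\tau(a+M^*s,\ q-Mp)+(p,s)-z\big\|\le\delta_j.\tag{3.2}$$

**4:** Compute $e=Ap-Mp$ and $e'=A^*s-M^*s$. Execute the first case that applies.

- (a) If $2\tau\|e\|>\|p-x\|$, *reject* the trial. Add $e$ to $V$, add $p$ and $A^*e$ to $U$, and halve $\tau$.
- (b) If $2\tau\|e'\|>\|s-v\|$, *reject* the trial. Add $e'$ to $U$, add $s$ and $Ae'$ to $V$, and halve $\tau$.
- (c) Otherwise *accept* the trial. Replace $z$ by $z-\tau(a+A^*s,\ q-Ap)$, add the two components of the new $z$ to $U$ and $V$, and double $\tau$.

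**5:** If the accepted step sizes of stage $n$ sum to less than $\Lambda_n$, go to 3. Otherwise output $(\bar x_n,\bar y_n)$, the mean of the accepted pairs $(p,q)$ of this stage, weighted by their step sizes. Set $z_{n+1}=z$, increase $n$ by one, and go to 2.

---

**Remark 3.1.**

(a) At all times $x_0,x\in U$ and $v\in V$. Hence $e=B(p-x)$ and $e'=B^*(s-v)$. Initialization costs one product, and each trial costs at most four.

(b) An accepted trial is a hybrid proximal extragradient step [17] for a monotone plus skew primal–dual operator [18]. Averaging such steps follows [19], and Step 2 is Halpern's device [20].

(c) The idea of learning part of $A$ from a failed step is taken from [10]. Here a rejection also stores $A^*e$ or $Ae'$, as in one more step of Golub–Kahan bidiagonalization. This makes different rejections decouple exactly, so that they can be counted by individual singular values (Lemma 3.3).

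### 3.2. Convergence analysis

#### 3.2.1. The number of products

**Lemma 3.2.** *Step 3 can be completed with finitely many evaluations of $f,g,P_C,P_Q$ and no products.*

*Proof.* Put $K=C\times Q$, $F(p,q)=(f(p),g(q))$ and
$$\psi(p,q)=\tfrac12\|p-x\|^2+\tfrac12\|v+\tau(Mp-q)\|^2,\qquad\Psi=\tau t_nF+\nabla\psi.$$
The inequality
$$\|p\|^2+\|q\|^2\le(1+\|M\|^2+\tau^{-2})\big(\|p\|^2+\tau^2\|Mp-q\|^2\big)$$
shows that $\Psi$ is strongly monotone with $\mu=(1+\|M\|^2+\tau^{-2})^{-1}$.

Run (2.2) from $\xi_0=(x,Mx)$. Write $\eta_i=(p,q)$ and $r_i=(r',r'')$, and define
$$(a,s)=\tau^{-1}\big(r_i-\nabla\psi(p,q)\big)\in t_nF(p,q)+N_K(p,q).$$
With $s_0=v+\tau(Mp-q)$ we have $\nabla\psi(p,q)=(p-x+\tau M^*s_0,\,-\tau s_0)$, and hence $s=s_0+r''/\tau$. The vector in (3.2) therefore equals
$$(r'+M^*r'',\ r''/\tau).\tag{3.3}$$
By Lemma 2.6, its norm is at most $\delta_j$ for some $i$. We stop at the first such $i$. □

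**Lemma 3.3.** *For every $k\ge0$, at most $k$ trials in the entire run are rejected with a step size satisfying $2\tau\sigma_{k+1}\le1$.*

*Proof.* Consider a rejection, with subspaces $U,V$ before it and $U^+,V^+$ after it. We claim that there are unit vectors $u\perp U$ and $y\perp V$ with
$$\langle Au,y\rangle>\frac1{2\tau},\qquad u,\,A^*y\in U^+,\qquad y,\,Au\in V^+.\tag{3.4}$$

In case (a) we have $e=Bp\ne0$. Take $u=P_{U^\perp}p/\|P_{U^\perp}p\|$ and $y=e/\|e\|$. Since $\|P_{U^\perp}p\|\le\|p-x\|$,
$$\langle Au,y\rangle=\langle Bu,y\rangle=\frac{\|e\|}{\|P_{U^\perp}p\|}>\frac1{2\tau}.$$
The update puts $u$ and $A^*y$ in $U^+$, and $y$ in $V^+$. Also $Au=P_VAu+Bu\in V+\mathbb Re=V^+$. Case (b) is symmetric, with $y=P_{V^\perp}s/\|P_{V^\perp}s\|$ and $u=e'/\|e'\|$.

The subspaces only grow. Hence the pair $(u',y')$ of any later rejection satisfies $u'\perp U^+$ and $y'\perp V^+$, and (3.4) gives
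$$\langle u,u'\rangle=\langle y,y'\rangle=\langle Au,y'\rangle=\langle Au',y\rangle=0.$$

Suppose that $k+1$ rejections satisfy $2\tau\sigma_{k+1}\le1$. Their vectors form orthonormal systems $\{u_i\}$ and $\{y_i\}$, and the matrix $(\langle Au_i,y_l\rangle)$ is diagonal with entries $d_i>\sigma_{k+1}$. For $u=\sum c_iu_i$, Bessel's inequality yields
$$\|Au\|^2\ge\sum_i c_i^2d_i^2\ge(\min_i d_i)^2\|u\|^2.$$
This contradicts Definition 2.2. □

**Theorem 3.4.** *Under Assumption A, every stage ends after finitely many trials. Stages $0,\dots,n$ together use at most*
$$128\,\Phi_A(\Lambda_n)+4n+5$$
*products.*

*Proof.* By Remark 3.1(a), a rejection requires $2\tau\|A\|>1$. Every step size is therefore at least
$$\underline\tau:=\frac{\tau_0}{1+4\tau_0\|A\|}.$$

All step sizes have the form $2^i\tau_0$ with $i\in\mathbb Z$. By induction, $\tau\le\Lambda_n$ throughout stage $n$. Indeed, an acceptance that does not end the stage has $\tau<\Lambda_n$, so $2\tau\le\Lambda_n$. The last acceptance leaves a step size of at most $2\Lambda_n=\Lambda_{n+1}$. Thus the accepted step sizes of stage $n$ sum to less than $2\Lambda_n$.

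At any moment up to the end of stage $n$, let $\Sigma_a$ and $\Sigma_r$ be the sums of all accepted and all rejected step sizes. The current step size equals $\tau_0+\Sigma_a-\Sigma_r/2$ and is positive. Hence
$$\Sigma_a<4\Lambda_n-2\tau_0,\qquad\Sigma_r<8\Lambda_n.\tag{3.5}$$
There are thus at most $12\Lambda_n/\underline\tau$ trials, and every stage ends.

Now fix $k$, write $\sigma=\sigma_{k+1}$, and divide the trials of stages $0,\dots,n$ into four groups.

- Rejections with $2\tau\sigma\le1$ number at most $k$, by Lemma 3.3.
- Rejections with $2\tau\sigma>1$ number at most $2\sigma\Sigma_r\le16\sigma\Lambda_n$.
- Acceptances with $4\tau\sigma>1$ number at most $4\sigma\Sigma_a\le16\sigma\Lambda_n$.
- Acceptances with $4\tau\sigma\le1$ number at most $k+n+1$.

To justify the last count, note that between two acceptances with the same step size $\tau$ there is a rejection with step size $2\tau$. If $\tau<\tau_0$, such a rejection also precedes the first of them. These rejections belong to the first group, and only $n+1$ possible step sizes lie in $[\tau_0,\Lambda_n]$.

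In total there are at most $2k+32\sigma_{k+1}\Lambda_n+n+1$ trials. Apply Remark 3.1(a) and minimize over $k$. □

#### 3.2.2. Strong convergence

Put
$$x^*=P_\Gamma x_0,\qquad z^*=(x^*,0),\qquad D=\big(\|x_0-x^*\|^2+\delta^2\big)^{1/2}.$$
For an accepted trial, write $\tilde z=(p,s)$, $w=(a+A^*s,\,q-Ap)$ and $z^+=z-\tau w$. With sums over the accepted trials of stage $n$, define
$$\varrho_n=\sum2\delta_j^2,\qquad\Delta_n=\sum\|\tilde z-z\|^2,\qquad D_n^2=\|\hat z_n-z^*\|^2+\varrho_n.$$
Note that $\sum_n\varrho_n\le\pi^2\delta^2/12\le\delta^2$.

**Lemma 3.5.** *We have $D_n\le D$ and*
$$\|z_{n+1}-z^*\|^2+\tfrac12\Delta_n\le D_n^2.\tag{3.6}$$
*Throughout stage $n$, $\|z-z^*\|\le D_n$. Every accepted trial of this stage satisfies $\|\tilde z-z^*\|\le3D_n$.*

*Proof.* The vector $\tilde z-z^+$ differs from the vector in (3.2) by $\tau(e',-e)$. For an accepted trial, this gives
$$\|\tilde z-z^+\|\le\delta_j+\tfrac12\|\tilde z-z\|.\tag{3.7}$$
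By (2.1), for every $\zeta=(u,r)\in H_1\times H_2$,
$$\|z^+-\zeta\|^2+\tfrac12\|\tilde z-z\|^2+2\tau\langle w,\tilde z-\zeta\rangle\le\|z-\zeta\|^2+2\delta_j^2.\tag{3.8}$$
Expanding the inner product,
$$\langle w,\tilde z-\zeta\rangle=\langle a,p-u\rangle+\langle s,q-Au\rangle+\langle r,Ap-q\rangle.\tag{3.9}$$
For $u\in C$ and $y\in Q$, monotonicity gives
$$\langle a,p-u\rangle\ge t_n\langle f(u),p-u\rangle,\qquad\langle s,q-y\rangle\ge t_n\langle g(y),q-y\rangle.\tag{3.10}$$

Taking $u=x^*$, $y=Ax^*$ and $r=0$ shows that $\langle w,\tilde z-z^*\rangle\ge0$. Summing (3.8) with $\zeta=z^*$ over the stage yields (3.6). Partial sums yield $\|z-z^*\|\le D_n$ and $\|\tilde z-z\|\le\sqrt2D_n$. Finally, convexity and induction give $D_n^2\le\|z_0-z^*\|^2+\varrho_0+\dots+\varrho_n\le D^2$. □

**Theorem 3.6.** *Under Assumption A, and for every choice of the parameters, $\bar x_n\to P_\Gamma x_0$ and $\bar y_n\to AP_\Gamma x_0$ in norm. Moreover, $(\bar x_n,\bar y_n)\in C\times Q$ and*
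$$\|A\bar x_n-\bar y_n\|\le2D/\Lambda_n.\tag{3.11}$$

*Proof.* Membership in $C\times Q$ follows from convexity. Each acceptance adds $\tau(Ap-q)$ to $v$. Since $\|v\|\le D$ at both ends of the stage and the accepted step sizes sum to at least $\Lambda_n$, we obtain (3.11).

Let $\hat x_n$ be the first component of $\hat z_n$, and put
$$\Upsilon_n=\|z_n-z^*\|^2+\sum_{i\ge n}\varrho_i,\qquad b_n=2\langle x_0-x^*,\hat x_n-x^*\rangle+\sum_{i\ge n}\varrho_i.$$
The sequence $\{b_n\}$ is bounded. Combining (3.6) with
$$\|\hat z_n-z^*\|^2\le(1-\beta_n)\|z_n-z^*\|^2+2\beta_n\langle z_0-z^*,\hat z_n-z^*\rangle$$
gives
$$\Upsilon_{n+1}\le(1-\beta_n)\Upsilon_n+\beta_nb_n-\tfrac12\Delta_n.$$

Consider a subsequence along which $\liminf(\Upsilon_{n+1}-\Upsilon_n)\ge0$. Along it $\Delta_n\to0$. For the first accepted trial of each of these stages we have $z=\hat z_n$, so $\tilde z-\hat z_n\to0$. By (3.7) and $\tau\ge\underline\tau$, also $w\to0$. Consequently $p-\hat x_n\to0$ and $q-Ap\to0$, and $p,q,s,a$ remain bounded.

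Let $x'$ be a weak cluster point of $\hat x_n$ along this subsequence. Then $x'\in C$ and $Ax'\in Q$. Dividing (3.10) by $t_n\to\infty$ gives
$$\langle f(u),x'-u\rangle\le0\quad(u\in C),\qquad\langle g(y),Ax'-y\rangle\le0\quad(y\in Q).$$
By Minty's lemma $x'\in\Gamma$, so $\langle x_0-x^*,x'-x^*\rangle\le0$. Thus $\limsup b_n\le0$ along the subsequence.

Lemma 2.4 gives $\Upsilon_n\to0$, and hence $D_n\to0$. By Lemma 3.5, $\|\bar x_n-x^*\|\le3D_n\to0$. The convergence of $\bar y_n$ follows from (3.11). □

#### 3.2.3. Complexity for Lipschitz operators

**Theorem 3.7.** *Let Assumption A hold, and let $f,g$ be $L$-Lipschitz, where $L\ge1$. Put*
$$\gamma=\frac{6(1+\|A\|+\tau_0^{-1})}{\kappa}+6\sqrt{\frac L\kappa}.$$
*Then the following hold.*

(i) *$\mathcal E(\bar x_n,\bar y_n)\le\max\{2,\gamma\}\,D/\Lambda_n$ for all $n$.*

(ii) *Stages $0,\dots,n$ use at most $c\,\Lambda_nt_n\log(2+t_n)$ evaluations of $f,g,P_C,P_Q$, where $c$ depends only on $\|A\|,L,D,\delta,\tau_0$.*

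*Proof.* (i) With $K$ and $F$ as in Lemma 3.2, put
$$\bar\xi=(\bar x_n,\bar y_n),\qquad\xi=(u,y)=P_K\Big(\bar\xi-\frac1{2L}F\bar\xi\Big),\qquad h=\|\bar\xi-\xi\|.$$
Since $\bar\xi\in K$, the projection inequality gives $\langle F\bar\xi,\bar\xi-\xi\rangle\ge2Lh^2$. Hence $\langle F\xi,\bar\xi-\xi\rangle\ge Lh^2$.

Let $\bar s$ be the weighted mean of the accepted vectors $s$ of stage $n$, and take $\zeta=(u,\bar s)$. By Lemma 3.5, $\|\bar s\|\le3D$ and $\|\zeta-z^*\|\le3D+h$. By (3.9) and (3.10), the weighted mean of $\langle w,\tilde z-\zeta\rangle$ is at least
$$t_n\langle F\xi,\bar\xi-\xi\rangle+\big\langle\bar s,\,A(\bar x_n-u)-(\bar y_n-y)\big\rangle\ge t_nLh^2-3D(1+\|A\|)h.$$
On the other hand, summing (3.8) gives
$$\begin{aligned}2\sum\tau\langle w,\tilde z-\zeta\rangle&\le\|\hat z_n-\zeta\|^2-\|z_{n+1}-\zeta\|^2+\varrho_n\\&\le D_n^2+2\langle z_{n+1}-\hat z_n,\zeta-z^*\rangle\\&\le13D^2+4Dh.\end{aligned}$$
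Since $\sum\tau\ge\Lambda_n\ge\tau_0$, we obtain
$$t_nLh^2\le3(1+\|A\|+\tau_0^{-1})Dh+\frac{13D^2}{2\Lambda_n}.$$
Solving this quadratic inequality yields
$$2Lh\le\frac{6(1+\|A\|+\tau_0^{-1})D}{t_n}+D\sqrt{\frac{26L}{t_n\Lambda_n}}\le\frac{\gamma D}{\Lambda_n}.$$
By Lemma 2.5, $\|\bar\xi-P_K(\bar\xi-F\bar\xi)\|\le2Lh$. Together with (3.11), this proves (i).

(ii) The constant $c$ may change from line to line. Every trial in stages $0,\dots,n$ has $\underline\tau\le\tau\le t_n$. Its operator $\Psi$ therefore has modulus $\mu\ge1/c$ and Lipschitz constant
$$\ell=1+\tau t_nL+\tau^2(1+4\|A\|^2)\le c\,\tau t_n.$$

Let $\xi^\sharp$ solve its subproblem, and put $\xi^*=(x^*,Ax^*)$. Since $\langle F\xi^*,\xi^*-\xi^\sharp\rangle\le0$,
$$\mu\|\xi^*-\xi^\sharp\|^2\le\langle\Psi\xi^*,\xi^*-\xi^\sharp\rangle\le\|\nabla\psi(\xi^*)\|\,\|\xi^*-\xi^\sharp\|.$$
From $\|z-z^*\|\le D$ and $Ax^*-Mx^*=B(x^*-x)$ we get $\|\nabla\psi(\xi^*)\|\le ct_n^2$. Also $\xi_0=(x,Ax)$ lies within $(1+\|A\|)D$ of $\xi^*$. Thus $\|\xi_0-\xi^\sharp\|\le ct_n^2$.

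The trial counter satisfies $j\le12\Lambda_n/\underline\tau$. By (3.3), the criterion (3.2) therefore holds once $\|r_i\|\le1/(ct_n)$. By Lemma 2.6, the trial costs at most $c\,\tau t_n\log(2+t_n)$ evaluations. Sum over all trials, using (3.5). □

**Corollary 3.8.** *Let $f,g$ be monotone and Lipschitz, and let $\Gamma\ne\emptyset$.*

(a) *Fix any parameters, for instance $\tau_0=\delta=\kappa=1$. As $\varepsilon\to0$, Algorithm 3.1 outputs an $\varepsilon$-solution after*
$$O\big(\Phi_A(1/\varepsilon)+\log(1/\varepsilon)\big)$$
*products and $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of $f,g,P_C,P_Q$. The implied constants depend only on $\|A\|$, $L$, $\operatorname{dist}(x_0,\Gamma)$ and the parameters.*

(b) *Let $\varepsilon,R>0$ and $\operatorname{dist}(x_0,\Gamma)\le R$. Take $\delta=R$, $\tau_0=3R/\varepsilon$, and any $\kappa$ large enough that $\gamma\le2$. Then the first output is an $\varepsilon$-solution, and it costs at most*
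$$384\,\Phi_A(R/\varepsilon)+5$$
*products.*

*Proof.* For (a), take the first $n$ with $\Lambda_n\ge\max\{2,\gamma\}D/\varepsilon$ and apply Theorems 3.4 and 3.7. For (b), take $n=0$. Then $2D/\Lambda_0\le2\sqrt2\,\varepsilon/3<\varepsilon$ and $\Phi_A(\Lambda_0)\le3\,\Phi_A(R/\varepsilon)$. □

Any upper bounds on $\|A\|$ and $L$ suffice to choose $\kappa$ in (b). Overestimating them does not change the bound on the number of products.

## 4. Worst-case examples

We now show that Corollary 3.8(b) is optimal for each operator separately. If $W$ is an orthogonal operator on $H_1$, then $AW$ has the same singular values as $A$. In the next theorem, a method may know $A,C,Q,R,\varepsilon$ and perform arbitrary measurable computations. It learns about $W$ only through products with $AW$ and $(AW)^*$.

The proof uses conditional rotation invariance, as in [12], to show that few products reveal nothing about the determinant of a hidden orthogonal matrix. That determinant decides whether a certain linear system is solvable.

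**Theorem 4.1.** *Let $A:H_1\to H_2$ be bounded and linear, and let $R,\varepsilon>0$. Consider the problems with $f=g=0$, with $C$ and $Q$ finite-dimensional affine subspaces, with linear operator $AW$ for some orthogonal $W$, and with $\operatorname{dist}(0,\Gamma)\le R$. Suppose that a randomized method uses at most $m$ products and, on each such problem, returns an $\varepsilon$-solution with probability at least $2/3$. Then*
$$m\ge\tfrac1{12}\Phi_A(R/\varepsilon)-3.$$

*Proof.* Put $d=m+3$. It suffices to prove $R\sigma_{2d}<10d\varepsilon$, because the choice $k=2d-1$ then gives $\Phi_A(R/\varepsilon)\le12d$. Assume the contrary, and set
$$\sigma=0.9\,\sigma_{2d}>0,\qquad\theta=\frac1{3\sqrt d},\qquad\rho=\sqrt2\,\theta R.$$
Then $\varepsilon\le\sigma R/(9d)=\sigma\theta\rho/\sqrt2$.

*Step 1: the problems.* Choose a subspace $E\subseteq H_1$ of dimension $2d$ on which $\|Ax\|\ge\sigma\|x\|$. Identify it isometrically with $\mathbb R^d\times\mathbb R^d$, and fix a unit vector $b\in\mathbb R^d$. For $S\in O(d)$, let $W_S(u,u')=(u,Su')$ on $E$, and let $W_S$ be the identity on $E^\perp$. Define
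$$C=\{(u,u):u\in\mathbb R^d\},\qquad Q=\{A(u+\rho b,\,u):u\in\mathbb R^d\}.$$
The point $(u,u)$ solves the problem with operator $AW_S$ whenever $(I-S)u=\rho b$. Moreover, for every $y\in Q$,
$$\|AW_S(u,u)-y\|\ge\frac{\sigma}{\sqrt2}\,\|(I-S)u-\rho b\|.$$
Hence the success of the method implies the event
$$\mathcal G:\quad\text{it returns a point }(u,u)\in C\text{ with }\|(I-S)u-\rho b\|\le\theta\rho.$$
On inputs outside the stated class, we stop the method if it requests more than $m$ products.

Each product can be simulated by one multiplication by $S$ or $S^{\mathsf T}$. One further multiplication decides whether $\mathcal G$ occurs. Let $\mathbb P_1$ and $\mathbb P_2$ denote probability when $S$ is uniform on the component of $O(d)$ with determinant $(-1)^{d-1}$ and $(-1)^d$, respectively.

*Step 2: $\mathbb P_1(\mathcal G)=\mathbb P_2(\mathcal G)$.* Fix the random choices of the method, and let $S$ be uniform on all of $O(d)$. After $i$ multiplications, let $X_i$ be the span of the vectors submitted to $S$ and the answers received from $S^{\mathsf T}$. The observations determine $S$ on $X_i$. We claim that, conditionally on them, $S$ is uniform among the orthogonal matrices with these values on $X_i$.

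The claim follows by induction. The next query is determined by the past. If it asks for $Su$, the answer identifies exactly the orbit of $S$ under right multiplication by the orthogonal maps fixing $X_i+\mathbb Ru$ pointwise. If it asks for $S^{\mathsf T}u$, the answer identifies exactly the orbit under left multiplication by those fixing $SX_i+\mathbb Ru$ pointwise. The current conditional law is invariant under the relevant compact group. Conditioning on an orbit therefore gives the uniform law on that orbit, as claimed.

After at most $m+1<d$ multiplications, $X_i$ is a proper subspace, so some reflection fixes it pointwise. Both signs of $\det S$ then have conditional probability $1/2$. Thus $\mathcal G$ is independent of $\det S$. Averaging over the random choices of the method completes this step.

*Step 3: $\mathbb P_1(\mathcal G)\le1/3$.* Every orthogonal $S$ satisfies
$$\det(I-S)=(-1)^d\det S\,\det(I-S).$$
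Under $\mathbb P_1$, therefore, $S$ has a nonzero fixed vector. Choose $\nu$ uniformly among its fixed unit vectors. By invariance under conjugation, $\nu$ is uniform on the unit sphere. Since $d\ge3$, the density of $\langle\nu,b\rangle$ is at most $\sqrt{d/(2\pi)}$, so
$$\mathbb P_1\big(|\langle\nu,b\rangle|\le\theta\big)\le\tfrac13.\tag{4.1}$$
As $\nu$ is orthogonal to the range of $I-S$, we have $\|(I-S)u-\rho b\|\ge\rho|\langle\nu,b\rangle|$ for every $u$. Hence $\mathbb P_1(\mathcal G)\le1/3$.

*Step 4: $\mathbb P_2(\mathcal G)\ge4/9$.* Let $J=I-2bb^{\mathsf T}$. Under $\mathbb P_2$, the matrix $JS$ has the law considered in Step 3. It therefore has a fixed unit vector $\nu$ that is uniform on the sphere. From $S\nu=J\nu$ we get
$$(I-S)\nu=2\langle\nu,b\rangle b.$$
Thus $u=\rho\nu/(2\langle\nu,b\rangle)$ almost surely gives a solution $(u,u)$, of norm $\theta R/|\langle\nu,b\rangle|$. By (4.1), this norm is at most $R$ with probability at least $2/3$. For each such $S$, the method succeeds with probability at least $2/3$. Hence $\mathbb P_2(\mathcal G)\ge4/9$.

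Steps 2, 3 and 4 contradict one another. □

**Example 4.2.** Corollary 3.8(b) and Theorem 4.1 give the following optimal orders as $R/\varepsilon\to\infty$, with constants depending on the singular values.

| Operator | Optimal number of products |
|---|---|
| $A$ not compact, so that $\inf_k\sigma_k>0$ | $\Theta(R/\varepsilon)$ |
| $A$ compact | $o(R/\varepsilon)$ |
| $\sigma_k\asymp k^{-r}$, $r>0$ | $\Theta\big((R/\varepsilon)^{1/(1+r)}\big)$ |
| $\sigma_k\asymp\exp(-ck^r)$, $c,r>0$ | $\Theta\big(\log^{1/r}(R/\varepsilon)\big)$ |

If $\sigma_k\ge c_1e^{-c_2k}$ for all $k$ and some $c_1,c_2>0$, then $\log\Lambda=O(\Phi_A(\Lambda))$. In that case the untuned method of Corollary 3.8(a) already has the optimal order in $\varepsilon$.

## 5. Classification problem application

The application considered in [5] is the training of an extreme learning machine. Take samples $\chi_1,\dots,\chi_{m}\in\mathbb R^d$ with labels $l_i\in\{-1,1\}$, and hidden nodes $(w_j,b_j)$, $1\le j\le N$. Assume that $|\langle w_j,\chi_i\rangle+b_j|\le c_0$ for all $i,j$. With the logistic activation $\phi(t)=1/(1+e^{-t})$, the normalized hidden-layer matrix is
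$$A=\frac1{\sqrt{mN}}\Big(\phi(\langle w_j,\chi_i\rangle+b_j)\Big)_{i,j}.$$
Let $C\subseteq\mathbb R^N$ be a closed convex set of admissible output weights. Let $Q=\{y:l_iy_i\ge m^{-1/2}\text{ for all }i\}$ express the classification margins, and take $f=g=0$.

**Corollary 5.1.** *Suppose this problem has a solution of norm at most $R$, and let $0<\varepsilon\le R/2$. With $x_0=0$ and the parameters of Corollary 3.8(b), Algorithm 3.1 finds an $\varepsilon$-solution using*
$$O\Big(\min\big\{(R/\varepsilon)^{2/3},\ \log^d(R/\varepsilon)\big\}\Big)$$
*products. The implied constant depends only on $c_0$ and $d$.*

*Proof.* The Frobenius norm of $A$ is at most one, so $\sigma_k\le k^{-1/2}$. Taking $k=\lfloor\Lambda^{2/3}\rfloor$ gives $\Phi_A(\Lambda)\le2\Lambda^{2/3}$.

Since $\phi$ is analytic near $[-c_0,c_0]$, polynomials of degree $r$ approximate it there with error at most $c_1e^{-c_2r}$, where $c_1,c_2>0$ depend only on $c_0$ [21, Theorem 8.2]. Replacing $\phi$ by such a polynomial gives a matrix $A_r$ of rank at most $k=\binom{r+d}{d}$. Every subspace of dimension $k+1$ meets the kernel of $A_r$ nontrivially, so
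$$\sigma_{k+1}\le\|A-A_r\|\le c_1e^{-c_2r}.$$
Choose $r=\lceil c_2^{-1}\log(R/\varepsilon)\rceil$ and apply Corollary 3.8(b). □

## 6. Conclusions

For solvable SVIPs with monotone Lipschitz operators, the worst-case number of products with $A$ and $A^*$ is $\min_k\{k+\sigma_{k+1}R/\varepsilon\}$, up to absolute multiplicative and additive constants. A suitably tuned deterministic method attains this number, and randomization cannot improve it. Compared with [5, Theorem 3.2], the method needs weaker assumptions, converges in norm, and has an explicit complexity bound.

The optimality statement concerns products only. The method stores a number of vectors proportional to the number of products, and the arithmetic with these vectors is not counted. We do not claim that the bound on projections and nonlinear evaluations is optimal, and we report no numerical experiments. It remains open whether the same number of products can be achieved with bounded memory, or for pseudomonotone operators.
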